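# Estimating the Zenga Index When the Mean Is Known: Root-n Rates for Heavy Tails and the Exact Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** When incomes have infinite variance, the available estimators of the Zenga index converge more slowly than $n^{-1/2}$. We ask how well the index can be estimated from an i.i.d. sample if the mean income is known and nothing else is assumed. We give an estimator with no tuning parameter. At every non-degenerate distribution on $[0,\infty)$ with the given mean, it is asymptotically normal after studentization and locally asymptotically minimax over Hellinger neighbourhoods. Heavy tails turn out to be the easy case. The optimal local rate is $n^{-1/2}$ for every regularly varying tail with finite mean, but $n^{-1/2}\log\log n$ for Gaussian-type tails and $n^{-1/2}\log n$ for bounded incomes. Over all distributions on $[0,\infty)$ with the given mean, the minimax mean squared error is asymptotic to $\frac{27}{1024}(\log n)^2/n$.

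**Keywords:** Zenga index, heavy-tailed distribution, known mean, minimax risk, studentization, missing top incomes

## 1 Introduction and motivation

The index of Zenga (2007) [12] compares the mean income of the poor with that of the rich, and averages over all positions of the dividing line. Its empirical version is asymptotically normal under a moment of order $2+\varepsilon$ (Greselin et al. (2010) [7]). Capital incomes often appear to have infinite variance. For such data, Greselin et al. (2014) [8] extrapolated the tail with Hill's estimator, and Tami, Rassoul and Ould Rouis (2019) [11] gave kernel-type and reduced-bias versions. These methods require a second-order tail model and a choice of sample fraction, and their rate is slower than $n^{-1/2}$.

In the limit theorems of [8] and [11], the error in the index is, to first order, the error in the *mean* multiplied by a constant $v(1)$. The mean, however, is often available from outside the sample, for instance from administrative totals. This suggests our question: once the mean is known, does any difficulty remain?

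For the tails considered in [11], the rate $n^{-1/2}$ is restored and no tail model is needed. A difficulty appears instead for light tails, where $v(1)$ is infinite. Among non-degenerate distributions with finite variance, the local minimax rate is $n^{-1/2}$ if and only if $v(1)<\infty$, and the Gaussian tail lies on the boundary. We find the local minimax risk, with its constant, at every non-degenerate distribution with finite mean. We also find the global minimax risk to first order.

Apart from [7], [8] and [11], the closest work is that of Beare and Kaji (2026) [3]. They show that the empirical generalized Lorenz curve converges in $L^1$ at rate $n^{-1/2}$ for every non-negative distribution with finite mean. They also show that, under infinite variance, a limit law for the sample mean determines those of the Lorenz curve and the Gini index (see also Fontanari et al. (2018) [5]). This does not settle our question, because the derivative of the Zenga index with respect to that curve is an unbounded weight function.

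Three ideas used here come from elsewhere. Assigning unobserved income to a very small top group is an established correction to the Gini index (cf., e.g., Alvaredo (2011) [1]; Chandy and Seidel (2017) [4]). Adjusting a mean by an undetectable contamination goes back to Bahadur and Savage (1956) [2]. Tail-dependent rates, handled by studentization, occur in other problems studied by Khan and Tamer (2010) [9]. We know of no earlier limit theory or risk bound for the Zenga index with known mean.

Section 2 defines the estimator and Section 3 states the results. Section 4 contains examples, Section 5 the proofs and Section 6 the conclusion.

We write $\overset{\mathbb P}{\to}$ and $\overset{d}{\to}$ for convergence in probability and in distribution. Also, $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $a_n\sim b_n$ means $a_n/b_n\to1$. Throughout, $n\ge4$ and $h=n^{-1/2}$.

## 2 Zenga curve and index: Definitions

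For a distribution function (cdf) $G$ on $[0,\infty)$ and $0<t<1$, let
$$Q_G(t)=\inf\{x:G(x)\ge t\},\qquad C_G(t)=\int_0^tQ_G(s)\,ds .$$
Let $\mathcal F_\mu$ be the set of all such cdf's with mean $\mu\in(0,\infty)$. Atoms and gaps in the support are allowed. Let $X$ have cdf $F\in\mathcal F_\mu$, and write $Q=Q_F$. The lower and upper Tail-Values-at-Risk are
$$TVaR^*_F(t)=\frac{C_F(t)}t,\qquad TVaR_F(t)=\frac{\mu-C_F(t)}{1-t}.$$
The Zenga curve and index are
$$z_F(t)=1-\frac{TVaR_F^*(t)}{TVaR_F(t)},\qquad Z_F=\int_0^1z_F(t)\,dt .$$
We also need the functions
$$m(t)=\frac{TVaR_F(t)}\mu,\qquad w(t)=\frac1{t(1-t)m^2(t)},\qquad v(s)=\int_0^s\frac{TVaR^*_F(t)}{(1-t)TVaR_F^2(t)}\,dt .$$
The last one is the function $v$ of [11].

### 2.1 Empirical and kernel-type estimators

Let $X_1,\dots,X_n$ be i.i.d. with cdf $F$, empirical cdf $F_n$ and empirical quantile function $Q_n$. The traditional estimator is $Z_{F_n}$, up to discretization. The estimators of [8] and [11] are designed for tails satisfying
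$$\lim_{y\to\infty}\frac{1-F(xy)}{1-F(y)}=x^{-1/\gamma},\qquad x>0,\tag{1}$$
with $\gamma\in(1/2,1)$. They extrapolate from the $k$ largest observations, where $k\to\infty$ and $k/n\to0$. Under a second-order condition, the version based on Hill's estimator has asymptotic variance ([11], Corollary 2)
$$\frac1n\cdot\frac kn\,Q^2\Big(1-\frac kn\Big)\cdot\frac{\gamma^4v^2(1)}{(1-\gamma)^4(2\gamma-1)} .\tag{2}$$
The middle factor tends to infinity.

### 2.2 The benchmarked estimator

Put $\zeta(t,x)=\dfrac{t-x}{t(1-x)}$ for $0\le x\le t$, and $\zeta(t,x)=0$ for $x>t$. Then $0\le\zeta\le1$ and $z_F(t)=\zeta(t,C_F(t)/\mu)$. For $\nu>0$, define
$$\overline Z_n(\nu)=\int_0^1\zeta\Big(t,\frac{C_{F_n}(t)}\nu\Big)dt,\qquad \overline Z_n=\overline Z_n(\mu).\tag{3}$$
Thus the income of the poor is read from the sample, and the rich receive the rest of the known total. Negative values of the curve are replaced by zero.

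The accuracy of $\overline Z_n$ is governed by
$$g_n(x)=\frac1\mu\int_h^{1-h}w(t)\,(Q(t)-x)_+\,dt,\qquad s_n^2=\operatorname{Var}g_n(X).\tag{4}$$
To estimate $s_n$, put
$$\hat m(t)=\max\Big\{1,\ \frac{Q_n(t)}\mu,\ \frac{\mu-C_{F_n}(t)}{\mu(1-t)}\Big\},\qquad \hat w(t)=\frac1{t(1-t)\hat m^2(t)} .$$
Define $\hat g_n$ as in (4), with $\hat w$ and $Q_n$ in place of $w$ and $Q$. Let $\hat s_n^2$ be the variance of $\hat g_n$ under $F_n$.

## 3 Main results

### 3.1 Asymptotic result for the $\overline Z_n$ estimator

**Theorem 1.** *Let $F\in\mathcal F_\mu$ be non-degenerate. Then $s_n$ is non-decreasing with a limit $s_\infty\in(0,\infty]$, and*
$$\frac{\sqrt n\,(\overline Z_n-Z_F)}{s_n}\overset d\to\mathcal N(0,1),\qquad\frac{\hat s_n}{s_n}\overset{\mathbb P}\to1 .$$

The normal confidence interval with standard error $\hat s_n/\sqrt n$ is therefore asymptotically exact at each such $F$. The next result describes its length.

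**Corollary 1.** *Let $F\in\mathcal F_\mu$ be non-degenerate.*

*(i) If $\int_0^1(1-t)^{-1}m^{-3/2}(t)\,dt<\infty$, then $s_\infty<\infty$. This holds whenever $F$ satisfies (1) with $0<\gamma\le1$.*

*(ii) If $v(1)=\infty$, then $s_\infty=\infty$.*

*(iii) Suppose that $\sigma^2=\operatorname{Var}X<\infty$. Then $s_\infty<\infty$ if and only if $v(1)<\infty$. If $v(1)=\infty$, then $s_n\sim\sigma\,v(1-n^{-1/2})$.*

### 3.2 Optimality of the $\overline Z_n$ estimator

Let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ and
$$\mathcal H_n(c)=\{G\in\mathcal F_\mu:\ H(F,G)\le c/\sqrt n\}.$$
Infima over $S_n$ are taken over all estimators, which may use $\mu$.

**Theorem 2.** *Let $F\in\mathcal F_\mu$ be non-degenerate, and let $s_n$ be computed at $F$. For every $c>0$,*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal H_n(c)}\frac n{s_n^2}\,\mathbb E_G(\overline Z_n-Z_G)^2\le1$$
*and*
$$\liminf_{n\to\infty}\ \inf_{S_n}\sup_{G\in\mathcal H_n(c)}\frac n{s_n^2}\,\mathbb E_G(S_n-Z_G)^2\ge\frac{c^2}{c^2+4\pi^2}.$$

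The two bounds meet as $c\to\infty$, so the local asymptotic minimax risk is $s_n^2/n$.

This is compatible with the pointwise rate $n^{-1/2}$ of the traditional estimator at light tails. The neighbourhoods place no bound on higher moments, so they contain populations with a rich group too small to be sampled. When $s_\infty=\infty$, a confidence bound of the traditional size fails at such populations.

**Corollary 2.** *In the setting of Theorem 2, suppose that $s_\infty=\infty$. Let $U_n$ be statistics with $(U_n-Z_F)_+=O_{\mathbb P}(n^{-1/2})$ under $F$. Then, for every $c>0$,*
$$\inf_{G\in\mathcal H_n(c)}\mathbb P_G(Z_G\le U_n)\to0 .$$

We next consider the whole class $\mathcal F_\mu$.

**Theorem 3.** *There is an absolute constant $L_0$ such that, for all $n\ge4$ and $F\in\mathcal F_\mu$,*
$$\sqrt{n\,\mathbb E_F(\overline Z_n-Z_F)^2}\le L_0+\int_{1/2}^{1-h}\frac{\sqrt{m(t)-1}}{t(1-t)m^2(t)}\,dt\le L_0+\frac{3\sqrt3}{32}\log n .\tag{5}$$
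*Moreover,*
$$\inf_{S_n}\sup_{F\in\mathcal F_\mu}\mathbb E_F(S_n-Z_F)^2\sim\frac{27}{1024}\,\frac{(\log n)^2}n .\tag{6}$$
*Relation (6) remains true if the supremum is restricted to continuous cdf's.*

The Gini index has no such logarithm. It equals $1-\mathbb E(X_1\wedge X_2)/\mu$, and $\mathbb E(X_1\wedge X_2)^2\le\mathbb EX_1X_2=\mu^2$. The corresponding U-statistic therefore has mean squared error at most $2/n$ on $\mathcal F_\mu$.

### 3.3 The case of an estimated mean

**Theorem 4.** *Let $F\in\mathcal F_\mu$ satisfy $v(1)<\infty$.*

*(i) If $\hat\mu_n>0$ and $\hat\mu_n\overset{\mathbb P}\to\mu$, with arbitrary dependence on the sample, then*
$$\overline Z_n(\hat\mu_n)=\overline Z_n+v(1)(\hat\mu_n-\mu)+o_{\mathbb P}\big(n^{-1/2}+|\hat\mu_n-\mu|\big).$$

*(ii) Suppose that $S_n\overset{\mathbb P}\to Z_F$. Let $\hat\mu_n=\inf\{\nu>0:\overline Z_n(\nu)\ge S_n\}$, replaced by $1$ if it is $0$ or $\infty$. Then $\hat\mu_n\overset{\mathbb P}\to\mu$ and $\mathbb P\{S_n=\overline Z_n(\hat\mu_n)\}\to1$.*

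Thus, when $v(1)<\infty$, an error $o_{\mathbb P}(n^{-1/2})$ in the benchmark does not affect the limit law.

**Corollary 3.** *Let $F\in\mathcal F_\mu$ be non-degenerate with $s_\infty<\infty$, and let $0<\hat\mu_n\overset{\mathbb P}\to\mu$. Let $0<a_n=o(\sqrt n)$. Then $a_n(\hat\mu_n-\mu)\overset d\to W$ if and only if $a_n(\overline Z_n(\hat\mu_n)-Z_F)\overset d\to v(1)W$.*

The limits in [8] and [11] have this form for particular estimators of the mean. By Theorem 4(ii), the form is shared by every consistent estimator of $Z_F$ that has a limit law at such a rate.

## 4 Examples

We illustrate the results by calculation; no simulation is reported.

Consider first the Pareto law $1-F(x)=x^{-1/\gamma}$, $x\ge1$, with $1/2<\gamma<1$. Here $m(1-u)=u^{-\gamma}$. Put $b_j=1/\{(j+2\gamma)(j+\gamma+1)\}$. Expanding $1/(1-u)$ in a geometric series gives
$$v(1)=(1-\gamma)^2\sum_{j\ge0}b_j,\qquad \lim_ng_n(Q(1-u))=\sum_{j\ge0}\frac{\gamma(1-\gamma)\,u^{j+\gamma}}{(j+\gamma)(j+2\gamma)} .$$
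Taking the variance for $u$ uniform on $(0,1)$, we obtain
$$s_\infty^2=\gamma^2(1-\gamma)^2\sum_{i,j\ge0}\frac{b_ib_j}{i+j+2\gamma+1}\le\frac{\gamma^2v^2(1)}{(1-\gamma)^2(2\gamma+1)} .$$
The ratio of (2) to $s_\infty^2/n$ is therefore at least $28(n/k)^{1/3}$ for $\gamma=2/3$, and at least $45(n/k)^{1/2}$ for $\gamma=3/4$. These are the two tail indices simulated in [11]. The gain reflects the additional information supplied by $\mu$.

Now suppose that $-\log(1-F(x))\sim x^\beta$ with $\beta>0$. Then $TVaR_F(1-u)\sim(\log(1/u))^{1/\beta}$ as $u\to0$, and hence
$$v'(1-u)\sim\frac{\mu}{u\,(\log(1/u))^{2/\beta}} .$$
Corollary 1 gives Table 1.

**Table 1:** The factor $s_n$ in the local minimax error $s_n/\sqrt n$, for non-degenerate $F$

| Upper tail | Behaviour of $s_n$ |
|---|---|
| Condition (1), finite mean | finite limit |
| $\beta<2$ (e.g. exponential) | finite limit |
| $\beta=2$ (Gaussian type) | $\sim\mu\sigma\log\log n$ |
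| $\beta>2$ | $\sim\mu\sigma\frac\beta{\beta-2}\left(\frac12\log n\right)^{1-2/\beta}$ |
| Finite endpoint $x_F$ | $\sim\frac{\mu\sigma}{2x_F^2}\log n$ |

## 5 Proofs

By scale invariance we take $\mu=1$. Put $I=[h,1-h]$ and $T(t)=1-C_F(t)=(1-t)m(t)$. The function $m$ is non-decreasing and $m\ge\max(1,Q)$. It is unbounded exactly when the support of $F$ is unbounded. If $F$ is non-degenerate, then
$$\kappa:=\inf_tz_F(t)>0,$$
because $1-z_F(t)$ is at most $TVaR^*_F(1/2)<1$ for $t\le1/2$, and at most $1/m(1/2)<1$ for $t\ge1/2$.

We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. We use the inequality of Massart (1990) [10], valid for every cdf:
$$\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2},\qquad x>0.\tag{7}$$

For a cdf $G$ on $[0,\infty)$ with any mean, let
$$z^G(t)=\zeta(t,C_G(t)),\qquad\mathcal Z(G)=\int_0^1z^G(t)\,dt .$$
Then $\mathcal Z(F_n)=\overline Z_n$, and $\mathcal Z(G)=Z_G$ for $G\in\mathcal F_1$. To compare $G$ with $F$, put
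$$\Delta=G-F,\qquad\delta=\sup|\Delta|,\qquad D=C_F-C_G,\qquad\ell(t)=\int_0^{Q(t)}\Delta(y)\,dy,$$
$$r=\ell-D,\qquad\lambda(t)=\frac\delta{t(1-t)},\qquad\theta(t)=\frac{|D(t)|+|\ell(t)|}{tT(t)},\qquad A=\{t\in I:\lambda(t)\le1/6\}.$$
Since $\ell(t)=\int(Q(t)-x)_+\,d(G-F)(x)$, we have $\int_Iw\ell\,dt=\int g_n\,d(G-F)$. Moreover,
$$C_G(t)=\int_0^\infty(t-G(y))_+\,dy,\tag{8}$$
and therefore
$$\max\{|D(t)|,|\ell(t)|\}\le\int_0^y|\Delta|\qquad\text{whenever }F(y)\wedge G(y)\ge t .\tag{9}$$

The first lemma is deterministic. The bound on $r$ in part (b) is the familiar bound for the Vervaat process (see [7], and [3], Lemma 2.4).

**Lemma 1.** *Let $F\in\mathcal F_1$.*

*(a) We have $w|\ell|\le\lambda$. Where $\lambda\le1/6$, we also have*
$$Q_G\le(1+2t\lambda)m\le2m,\qquad|D|\le2\delta m,\qquad\theta\le3\lambda .$$

*(b) We have $0\le r\le\delta|Q_G-Q|$ and $\int_Aw|Q_G-Q|\,dt\le2\eta(h)\delta/h$. Here $\eta(h)\le4$ depends only on $F$ and $h$, and $\eta(h)\to0$ as $h\to0$.*

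*(c) Where $\theta\le1/2$, we have $|z^G-z_F|\le\min\{2\theta,\ w|D|+2\theta^2\}$. Where $2\theta\le z_F$, we have $|z^G-z_F-wD|\le2\theta^2$.*

*Proof.* (a) First, $|\ell|\le\delta Q\le\delta m$. If $\lambda\le1/6$, take $y=Q(t+\delta)$. Then $F(y)\wedge G(y)\ge t$ and
$$Q_G(t)\le y\le\frac{T(t)}{1-t-\delta}=\frac{m(t)}{1-t\lambda}\le(1+2t\lambda)m(t).$$
Now apply (9).

(b) By (8),
$$r(t)=\int_0^\infty(t-G(y))\big(1_{\{G(y)<t\}}-1_{\{F(y)<t\}}\big)\,dy .$$
Call $(t,y)$ a crossing if the two indicators differ. At a crossing the integrand lies in $[0,\delta]$. For fixed $t$ the crossings have measure $|Q_G(t)-Q(t)|$, which gives the first claim.

At a crossing with $t\in A$, we have $y\le2m(t)$ by (a), and $|t-F(y)|\le t(1-t)/6$. As $x(1-x)$ is 1-Lipschitz on $[0,1]$, the number $q(y)=F(y)(1-F(y))$ satisfies $0<q(y)\le2t(1-t)$. Also $h\le2t(1-t)$. Hence
$$w(t)\le\frac2h\min\Big(1,\frac4{y^2}\Big)\min\Big(1,\frac h{q(y)}\Big).$$
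For fixed $y$ the crossings have measure at most $\delta$. Tonelli's theorem gives the second claim, with
$$\eta(h)=\int_{\{q>0\}}\min(1,4/y^2)\min(1,h/q(y))\,dy\le4 .$$
Dominated convergence shows that $\eta(h)\to0$.

(c) Both $w|D|$ and $|D|/T$ are at most $\theta$. If $\theta\le1/2$, then $1-C_G=T+D>0$, and $z^G=u_+$ with
$$u=\frac1t-\frac{1-t}{t(T+D)}=z_F+\frac{wD}{1+D/T}.$$
Thus $|u-z_F|\le2\theta$ and $|u-z_F-wD|\le2\theta^2$. Finally, $|u_+-z_F|\le|u-z_F|$, and $u\ge0$ if $2\theta\le z_F$. ∎

**Lemma 2.** *Let $F\in\mathcal F_1$ and $\sigma_t^2=\operatorname{Var}(X\wedge Q(t))$. Then $0\le g_n\le\log n$, $\sigma_t^2\le m(t)-1$, and*
$$s_n\le\int_Iw\sigma_t\,dt\le3+\int_{1/2}^{1-h}w\sigma_t\,dt .\tag{10}$$
*If $F$ is non-degenerate, then $s_n$ is non-decreasing and eventually positive. If in addition $v(1)=\infty$, as is the case for bounded support, then $s_n\to\infty$.*

*Proof.* We have $g_n\le\int_Idt/(t(1-t))\le\log n$. Let $b=\mathbb E(X\wedge Q(t))=1-(1-t)(m-Q)\le1$. Then
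$$\sigma_t^2\le b(Q-b)\le Q-b\le m-1 .$$
Also $\sigma_t^2\le\mathbb E(Q(t)-X)_+^2\le tm^2(t)$, so $w\sigma_t\le2t^{-1/2}$ for $t\le1/2$. Minkowski's inequality gives (10).

Next, $s_n^2=\iint_{I^2}w(s)w(t)\Gamma(s,t)\,ds\,dt$, where
$$\Gamma(s,t)=\int_0^{Q(s)}\!\!\int_0^{Q(t)}\{F(x\wedge y)-F(x)F(y)\}\,dx\,dy .$$
The function $\Gamma$ is non-negative and non-decreasing in each variable, and $\Gamma(t,t)=\sigma_t^2\uparrow\operatorname{Var}X$ as $t\to1$. So $s_n$ is non-decreasing, and
$$s_n\ge\sigma_{t_0}\int_{t_0}^{1-h}w(t)\,dt,\qquad t_0\in I .\tag{11}$$
Finally, $v'=C_Fw$, with $C_F(t)\le t$ and $C_F(1-)=1$. Hence $v(1)=\infty$ if and only if $\int_{1/2}^1w=\infty$. This holds when $m$ is bounded. ∎

We shall apply Lemma 1 to sequences $G=G_n$ of possibly random cdf's. Put $p=F\wedge(1-F)$.

**Condition (A).** There is a constant $L$ such that, for all $n$ and $y$,
$$\|\delta\|_8\le Lh,\qquad\|\Delta(y)\|_2\le Lh\big(\sqrt{p(y)}+h\big).$$

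This condition holds for non-random cdf's within Hellinger distance $ch$ of $F$, and for the empirical cdf's of $n$ draws from such laws. Indeed, let $H(F,G)\le ch$, and let $B$ be whichever of $[0,y]$ and $(y,\infty)$ has $F$-probability $p(y)$. The triangle inequality gives $|\sqrt{G(B)}-\sqrt{p(y)}|\le ch$. Hence $|G(y)-F(y)|\le ch(2\sqrt{p(y)}+ch)$, and the sample frequency of $B$ has standard deviation at most $h(\sqrt{p(y)}+ch)$. The bound on $\|\delta\|_8$ follows from this and (7).

**Lemma 3.** *If $F\in\mathcal F_1$ has unbounded support and (A) holds, then for every $\varepsilon\in(0,1)$,*
$$\sup_{\varepsilon h\le t\le1-\varepsilon h}\theta(t)\overset{\mathbb P}\to0 .$$

*Proof.* Let $M>1$. On $[Mh,1-Mh]$, Lemma 1(a) gives $\theta\le6\delta/(Mh)$ whenever this bound is at most $1/2$. For large $M$ the bound is small with high probability, uniformly in $n$. It remains to treat two strips for fixed $M$.

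On $[\varepsilon h,Mh]$, take $y_n=Q(\sqrt h)$. With probability tending to one, $F(y_n)\wedge G_n(y_n)\ge Mh$, so (9) applies. We have
$$\mathbb E\int_0^{y_n}|\Delta|\le Lhy_n(h^{1/4}+h)=o(h),$$
whereas $tT(t)\ge\varepsilon h/2$ for large $n$.

On $[1-Mh,1-\varepsilon h]$, take $y_n=Q(1-\varepsilon h/2)$, which tends to infinity. Since $p(y_n)\le\varepsilon h/2$, we have $\Delta(y_n)=O_{\mathbb P}(h^{3/2})$. So $F(y_n)\wedge G_n(y_n)\ge1-\varepsilon h$ with probability tending to one, and (9) applies again. By the Cauchy–Schwarz inequality and $\int_0^\infty p\le1$,
$$\mathbb E\int_0^{y_n}|\Delta|\le Lh(\sqrt{y_n}+hy_n)=o(hy_n),$$
whereas $tT(t)\ge\frac12T(1-\varepsilon h/2)\ge\varepsilon hy_n/4$ for large $n$. ∎

**Lemma 4.** *If $F\in\mathcal F_1$ is non-degenerate and (A) holds, then*
$$\mathcal Z(G_n)=Z_F+\int g_n\,d(G_n-F)+R_n,\qquad\|R_n\|_2=o(hs_n).$$

*Proof.* We have $R_n=\int_0^1e(t)\,dt$, where $e=z^{G_n}-z_F-1_Iw\ell$. On $I$,
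$$|e|\le42\kappa^{-2}\lambda^2+1_Awr .$$
For $\lambda\le\kappa/6$, this follows from Lemma 1(a) and (c). For larger $\lambda$, it follows from $|e|\le1+\lambda$. For $1\le M\le1/(2h)$ we have $\int_{Mh}^{1-Mh}\lambda^2\le8\delta^2/(Mh)$, so Lemma 1(b) gives
$$\int_{Mh}^{1-Mh}|e|\,dt\le\Big(\frac{336}{\kappa^2M}+2\eta(h)\Big)\frac{\delta^2}h .\tag{12}$$
Outside $I$ we have $|e|\le1$. Taking $M=1$ shows that $R_n/h$ is bounded in $L^4$. If the support is bounded, this proves the lemma, since $s_n\to\infty$.

Suppose that the support is unbounded. The points within $\varepsilon h$ of $0$ or $1$ contribute at most $2\varepsilon h$ to $|R_n|$. On the two strips in the proof of Lemma 3, $|e|\le3\theta$ whenever $\theta\le1/2$, so they contribute $o_{\mathbb P}(h)$. Combine this with (12), and let first $n\to\infty$, then $\varepsilon\to0$ and $M\to\infty$. We obtain $R_n/h\overset{\mathbb P}\to0$. The $L^4$ bound upgrades this to convergence in $L^2$, and $\liminf s_n>0$. ∎

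*Proof (Proof of Theorem 1).* The first assertion is in Lemma 2. Apply Lemma 4 with $G_n=F_n$. The variables $g_n(X_i)$ are bounded by $\log n=o(\sqrt n\,s_n)$, so Lindeberg's theorem gives the normal limit.

Let $\operatorname{sd}_n$ denote the standard deviation under $F_n$, which is a seminorm. Chebyshev's inequality gives $\operatorname{sd}_n^2(g_n)-s_n^2=O_{\mathbb P}(h\log^2n)$. By Lemma 2, it suffices to show that $\operatorname{sd}_n(\hat g_n-g_n)$ is always $O_{\mathbb P}(1)$, and is $o_{\mathbb P}(1)$ for unbounded support.

Fix $M>1$ and work on the event $\{\delta\le Mh/12\}$. By (7), its probability is close to one for large $M$, uniformly in $n$. On this event, $J=[Mh,1-Mh]\subset A$. For $t\in J$, the third term in the definition of $\hat m$ is $m(1+D/T)$. Lemma 1(a) therefore gives $|\hat m/m-1|\le2t\lambda\le1/3$, and hence $|\hat w-w|\le8t\lambda w$. The contribution of $J$ to $\hat g_n(x)-g_n(x)$ is bounded, uniformly in $x$, by
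$$\int_J\big(|\hat w-w|Q_n+w|Q_n-Q|\big)dt\le16\delta\int_I\frac{dt}{t(1-t)^2m(t)}+2\eta(h)\frac\delta h .$$
This is $O(1)$, and it is $o(1)$ if $m(1-)=\infty$.

For $t\in I\setminus J$, we use
$$\operatorname{sd}_n\big((Q_n(t)-\cdot)_+\big)\le\sqrt t\,\hat m(t),\qquad\mathbb E\operatorname{sd}_n\big((Q(t)-\cdot)_+\big)\le\sqrt t\,m(t).$$
For large $n$, the part of $\hat g_n$ coming from $I\setminus J$ thus has $\operatorname{sd}_n$ at most
$$\int_{I\setminus J}\frac{dt}{\sqrt t\,(1-t)\hat m(t)}\le4\sqrt{Mh}+\frac{2\log M}{\max\{1,Q_n(1-Mh)\}} .$$
The corresponding part of $g_n$ obeys the same bound in expectation, with $Q$ in place of $Q_n$. Both bounds are $O(1)$, and both tend to zero in probability when the support is unbounded. ∎

*Proof (Proof of Corollary 1).* The first claim in (i) follows from (10) and $\sigma_t\le\sqrt{m(t)}$. Under (1), $Q(1-u)$ is regularly varying at zero with index $-\gamma$. Hence $m(t)\ge(1-t)^{-\gamma/2}$ near $1$, and the integral converges. Part (ii) is in Lemma 2.

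For (iii), inequality (10) gives $s_n\le3+\sigma\int_{1/2}^{1-h}w$, which is bounded if $v(1)<\infty$. If $v(1)=\infty$, then $\int_{t_0}^{1-h}w\sim v(1-h)$ for each fixed $t_0\in(0,1)$. Combine this upper bound with (11) and let $t_0\to1$. ∎

*Proof (Proof of Theorem 2).* Put $\psi_n=g_n-\mathbb E_Fg_n(X)$, so that $|\psi_n|\le\log n$.

*Upper bound.* Take any sequence $G^{(n)}\in\mathcal H_n(c)$, and let $G_n$ be the empirical cdf of a sample from $G^{(n)}$. Applying Lemma 4 to both sequences and subtracting gives
$$\Big\|\overline Z_n-Z_{G^{(n)}}-\int\psi_n\,d(G_n-G^{(n)})\Big\|_2=o(hs_n).$$
The $L^2$ norm of the integral is at most
$$h\Big(\int\psi_n^2\,dG^{(n)}\Big)^{1/2}\le h\big\{s_n+H(F,G^{(n)})\log n\big\}=hs_n(1+o(1)).$$
Since the sequence was arbitrary, the upper bound follows.

*Lower bound.* For $0\le\tau\le c$, let
$$dG_{n,\tau}=(1+\tau h\psi_n/s_n)\,dF .$$
For large $n$ this density lies in $[1/2,3/2]$, and $H^2(F,G_{n,\tau})\le c^2h^2/2$. Lemma 4, applied along arbitrary sequences $\tau_n$, gives
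$$\mathcal Z(G_{n,\tau})=Z_F+\tau hs_n+o(hs_n)\quad\text{uniformly in }\tau\in[0,c].\tag{13}$$
Since $\psi_n$ is non-increasing, $\mathbb E_F[X\psi_n(X)]\le0$. The mean $\mu_{n,\tau}$ of $G_{n,\tau}$ is therefore at most $1$. This sign allows us to restore the mean by adding a small rich group. For $0<\varepsilon<1$, set
$$G^\varepsilon_{n,\tau}(x)=(1-\varepsilon)G_{n,\tau}(x)+\varepsilon F(x/b),\qquad b=\frac{1-(1-\varepsilon)\mu_{n,\tau}}\varepsilon\ge1 .$$
This law belongs to $\mathcal F_1$. For fixed $n$ and $\tau$, it converges to $G_{n,\tau}$ in total variation as $\varepsilon\to0$, so it lies in $\mathcal H_n(c)$ for small $\varepsilon$. By (8) and bounded convergence, its Zenga index tends to $\mathcal Z(G_{n,\tau})$. We may assume that $0\le S_n\le1$, and then
$$\sup_{G\in\mathcal H_n(c)}\mathbb E_G(S_n-Z_G)^2\ge\sup_{0\le\tau\le c}\mathbb E_{G_{n,\tau}}\big(S_n-\mathcal Z(G_{n,\tau})\big)^2 .\tag{14}$$

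We now use the van Trees inequality (Gill and Levit (1995) [6]). For a regular model on $[0,c]$ with Fisher information $\mathcal I(\tau)$, and a smooth prior density $f$ vanishing at both endpoints, every estimator $\hat\tau$ satisfies
$$\int\mathbb E_\tau(\hat\tau-\tau)^2f(\tau)\,d\tau\ge\Big(\int\mathcal If+\int\frac{f'^2}f\Big)^{-1}.$$
Our densities are affine in $\tau$ and bounded away from $0$ and $\infty$, so the model is regular. The information in the sample is
$$\mathcal I(\tau)=\int\frac{\psi_n^2/s_n^2}{1+\tau h\psi_n/s_n}\,dF,$$
which tends to $1$ uniformly in $\tau$. The prior $f(\tau)=(2/c)\sin^2(\pi\tau/c)$ has $\int f'^2/f=4\pi^2/c^2$. Taking $\hat\tau=(S_n-Z_F)/(hs_n)$ and using (13) and (14) completes the proof. ∎

*Proof (Proof of Corollary 2).* For large $n$, choose $\varepsilon_n\le n^{-2}$ so small that $G'_n=G^{\varepsilon_n}_{n,c}$ lies in $\mathcal H_n(c)$ and $Z_{G'_n}\ge Z_F+chs_n/2$. This is possible by (13). Since $s_n\to\infty$, the event $E_n=\{Z_{G_n'}\le U_n\}$ satisfies $\mathbb P_F(E_n)\to0$. The likelihood ratio of the sample under $G_{n,c}$ with respect to $F$ has second moment $(1+c^2/n)^n\le e^{c^2}$. Hence
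$$\mathbb P_{G'_n}(E_n)\le n\varepsilon_n+e^{c^2/2}\,\mathbb P_F(E_n)^{1/2}\to0 .\qquad∎$$

*Proof (Proof of Theorem 3).* Take any $F\in\mathcal F_1$ and $G=F_n$. On $I$,
$$|z^{F_n}-z_F|\le w|\ell|+1_Awr+36\lambda^2 .$$
This follows from Lemma 1(a) and (c) if $\lambda\le1/6$, and is trivial otherwise. Integrating and using Lemma 1(b) gives
$$|\overline Z_n-Z_F|\le\int_Iw|\ell|\,dt+2h+296\,\delta^2/h .$$
We have $\|\ell(t)\|_2=h\sigma_t$, and (7) gives $\|\delta^2\|_2\le h^2$. Minkowski's inequality and Lemma 2 yield the first bound in (5), with the crude value $L_0=301$. The second follows from
$$\max_{x\ge1}\frac{\sqrt{x-1}}{x^2}=\frac{3\sqrt3}{16},\qquad\int_{1/2}^{1-h}\frac{dt}{t(1-t)}\le\frac12\log n .$$
This proves the upper bound in (6).

The maximum above is attained at $x=4/3$. Accordingly, let $F$ put mass $1/4$ at $0$ and mass $3/4$ at $4/3$. Then $\sigma=1/\sqrt3$ and $v(1-h)\sim\frac9{32}\log n$. Corollary 1(iii) gives $s_n\sim\frac{3\sqrt3}{32}\log n$. Theorem 2, with $c\to\infty$, gives the lower bound in (6).

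Finally, there are continuous laws in $\mathcal F_1$ whose standard deviation and upper endpoint are arbitrarily close to $1/\sqrt3$ and $4/3$. For such laws, the alternatives $G^\varepsilon_{n,\tau}$ are continuous as well. The same argument proves the last assertion. ∎

*Proof (Proof of Theorem 4).* Since $v(1)<\infty$, the support of $F$ is unbounded and $\int_0^1tw(t)\,dt<\infty$.

(i) Put $d=\hat\mu_n-1$ and $a=\varepsilon(h+|d|)$, where $0<\varepsilon<1$. The following estimates are uniform in $t\in[a,1-a]$. Lemma 3 gives $\theta=o_{\mathbb P}(1)$, and
$$\frac{|d|}{T(t)}\le\frac1{\varepsilon\,m(1-a)}=o_{\mathbb P}(1).$$
Consequently $C_{F_n}=C_F+t\,o_{\mathbb P}(1)$, and both $1-C_{F_n}$ and $\hat\mu_n-C_{F_n}$ equal $T(1+o_{\mathbb P}(1))$. Before truncation at zero, the integrand in (3) is
$$u_\nu=1-\frac{(1-t)C_{F_n}}{t(\nu-C_{F_n})},$$
and therefore
$$u_{\hat\mu_n}-u_1=\frac{(1-t)\,C_{F_n}\,d}{t(1-C_{F_n})(\hat\mu_n-C_{F_n})}=d\,w\,\{C_F+t\,o_{\mathbb P}(1)\}.\tag{15}$$
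We have $|d|\,tw\le|d|/T$, and $|u_1-z_F|\le2\theta$ when $\theta\le1/2$. Since $z_F\ge\kappa$, neither integrand is truncated on $[a,1-a]$, with probability tending to one. The integral of (15) over this interval is $d\{v(1)+o_{\mathbb P}(1)\}$. The rest of $(0,1)$ contributes at most $2\varepsilon(h+|d|)$. As $\varepsilon$ is arbitrary, (i) follows.

(ii) The map $\nu\mapsto\overline Z_n(\nu)$ is continuous and non-decreasing. For fixed $\nu$ it converges almost surely to $\int_0^1\zeta(t,C_F(t)/\nu)\,dt$. This limit is below $Z_F$ for $\nu<1$ and above $Z_F$ for $\nu>1$. Indeed, $\zeta(t,\cdot)$ is strictly decreasing on $[0,t]$, and $0<C_F(t)<t$ on a set of positive measure. For each $\varepsilon\in(0,1)$ we therefore have
$$\overline Z_n(1-\varepsilon)<S_n<\overline Z_n(1+\varepsilon)$$
with probability tending to one. On this event, $|\hat\mu_n-1|\le\varepsilon$ and $\overline Z_n(\hat\mu_n)=S_n$. ∎

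*Proof (Proof of Corollary 3).* By Corollary 1(ii), $0<v(1)<\infty$. Theorems 1 and 4(i) give
$$\overline Z_n(\hat\mu_n)-Z_F=\{v(1)+o_{\mathbb P}(1)\}(\hat\mu_n-1)+O_{\mathbb P}(h).$$
Slutsky's lemma gives both implications. ∎

## 6 Conclusion

When the mean is known, a single estimator of the Zenga index is asymptotically minimax, both locally at every non-degenerate distribution and globally. For regularly varying tails with finite mean, it attains the rate $n^{-1/2}$ without a tail index, a sample fraction or a bias correction. The quantity $v(1)$ measures the sensitivity of the index to income held by people too rare to be sampled. It is infinite for Gaussian-type and bounded tails, and this sensitivity produces the minimax risk $\frac{27}{1024}(\log n)^2/n$.

## References

[1] F. Alvaredo, A note on the relationship between top income shares and the Gini coefficient, *Economics Letters*, **110**, 274-277, (2011).

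[2] R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, *Annals of Mathematical Statistics*, **27**, 1115-1122, (1956).

[3] B. K. Beare and T. Kaji, The integrated quantile process under heavy tails, arXiv:2612.17959, (2026).

[4] L. Chandy and B. Seidel, How much do we really know about inequality within countries around the world? Adjusting Gini coefficients for missing top incomes, Brookings Institution, (2017).

[5] A. Fontanari, N. N. Taleb and P. Cirillo, Gini estimation under infinite variance, *Physica A*, **502**, 256-269, (2018).

[6] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, **1**, 59-79, (1995).

[7] F. Greselin, L. Pasquazzi and R. Zitikis, Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, *Journal of Probability and Statistics*, Article ID 718905, (2010).

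[8] F. Greselin, L. Pasquazzi and R. Zitikis, Heavy tailed capital incomes: Zenga index, statistical inference, and ECHP data analysis, *Extremes*, **17**, 127-155, (2014).

[9] S. Khan and E. Tamer, Irregular identification, support conditions, and inverse weight estimation, *Econometrica*, **78**, 2021-2042, (2010).

[10] P. Massart, The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality, *Annals of Probability*, **18**, 1269-1283, (1990).

[11] O. Tami, A. Rassoul and H. Ould Rouis, An improved estimator of the Zenga index for heavy-tailed distributions, *Journal of Statistics Applications & Probability*, **8(2)**, doi:10.18576/jsap/080203, (2019).

[12] M. Zenga, Inequality curve and inequality index based on the ratios between lower and upper arithmetic means, *Statistica & Applicazioni*, **5**, 3-27, (2007).
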